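# Power Limits in Ordered Sequential Testing: Monotone and Non-Monotone Rejection-Count Procedures

Claude

*Autonomous unpublished manuscript*

## Abstract

A rejection-count procedure tests each hypothesis at a level determined by its position and the number of earlier rejections. We ask how much power this restriction costs under false discovery rate (FDR) control at level $\alpha$. The benchmark is an offline step-up procedure with critical values $\tau(k/m)$, applied to $m$ independent, identically distributed $p$-values. When thresholds are nondecreasing in the count, reproducing the benchmark across discovery rates requires

$$\int_0^1\frac{\tau(u)}{u\{u-\tau(u)\}}\,du\le-\log(1-\alpha),$$

and this bound is sharp. Monotone count procedures therefore pay a logarithmic price, even under independence and with a known horizon. In the worst case they make an arbitrarily small fraction of the Benjamini–Hochberg discoveries, at any benchmark level. Without monotonicity the price disappears: we construct a count procedure, with finite-sample FDR control, that reproduces the Benjamini–Hochberg procedure at any level below $\alpha$. We also give an explicit monotone rule that needs no horizon, has a linear discovery rate, and comes within $O(\alpha^2)$ of the sharp bound.

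## 1 Introduction

When hypotheses are tested in a prespecified order and decisions are final, a procedure must choose what to retain from the earlier tests. A simple choice is the number of rejections. The LOND rule of Javanmard and Montanari (2015) and the fixed-sequence procedures of Farcomeni and Finos (2013) and Lynch et al. (2017) all make this choice.

Grandhi, Guo, Loh and Sarkar (2026) treat these *rejection-count procedures* as a class and add a position-dependent member to it. They contrast the class with fallback procedures, whose thresholds also reflect the arrangement of earlier rejections. Their distinction raises a question that does not appear to have been studied: how much power must be lost when only the count is retained?

Existing power results for count procedures concern particular rules. Javanmard and Montanari (2015) prove a nearly linear discovery rate for LOND in a mixture model. They obtain a linear rate for LORD, which uses rejection times. Chen and Arias-Castro (2017) analyze both rules in sparse asymptotics. The lower bounds of Hao et al. (2026) compare online rules with an error-free oracle and do not separate count procedures from other rules.

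We ask which offline step-up procedures a valid count procedure can reproduce, up to $o(m)$ decisions. The answer depends on whether an additional rejection is allowed to lower a later threshold. In all the count procedures cited above it is not, and we call such procedures *monotone*.

For monotone procedures we obtain the sharp integral bound in the abstract. Suppose, for example, that the Benjamini–Hochberg (BH) procedure at level $q<\alpha$ is to be reproduced in every Gaussian mixture in which it rejects at least a fraction $\delta$ of the hypotheses. This is possible if $\delta^{q/(1-q)}>1-\alpha$ and impossible if $\delta^{q/(1-q)}<1-\alpha$. For small $\delta$, the attainable level is thus about $\alpha/\log(1/\delta)$. This resembles the correction of Benjamini and Yekutieli (2001), although no dependence is present. The impossibility follows from a finite-sample inequality that applies to every monotone table of thresholds.

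For general count procedures, the integral is replaced by a supremum. The resulting constraint is the one imposed on offline procedures by the asymptotically optimal rejection curve of Finner, Dickhaus and Roters (2009). Retaining only the count therefore has no first-order cost unless monotonicity is also required.

Section 2 sets out the framework and credits the tools we use. Section 3 treats monotone procedures. Section 4 treats non-monotone procedures and specializes the results to BH. Section 5 discusses limitations. The appendices contain all proofs.

## 2 Problem Formulation and Related Work

### 2.1 Notation and error criteria

Hypotheses $H_1,\ldots,H_m$ have $p$-values $P_1,\ldots,P_m$, and $\mathcal F_i=\sigma(P_1,\ldots,P_i)$. The threshold $T_i\in[0,1)$ is $\mathcal F_{i-1}$-measurable, and the rejection indicator is

$$D_i=\mathbf 1\{T_i>0,\ P_i\le T_i\}.$$

Let $R_n$, $V_n$ and $S_n$ count all, false and true discoveries through position $n$. Put $\mathrm{FDP}(n)=V_n/(R_n\vee1)$ and $\mathrm{FDR}(n)=\mathbb E[\mathrm{FDP}(n)]$.

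Fix $\alpha\in(0,1)$. A procedure is *valid* if $\mathrm{FDR}(m)\le\alpha$ whenever the $p$-values are independent and the true-null $p$-values are super-uniform. Our negative results assume only this.

Two of our constructions satisfy the stronger guarantee

$$\mathbb E\Big[\max_{n\le m}\mathrm{FDP}(n)\Big]\le\alpha. \tag{1}$$

They do so under *conditional super-uniformity*, meaning that $\Pr(P_i\le t\mid\mathcal F_{i-1})\le t$ for every true null and every $t\in[0,1]$. Throughout,

$$A=-\log(1-\alpha),\qquad \omega(t)=\frac{t}{1-t}.$$

### 2.2 Threshold structures

**Definition 1 (Rejection-count procedure).** A rejection-count procedure uses $T_i=\theta_i(R_{i-1})$ for deterministic functions $\theta_i:\{0,\ldots,i-1\}\to[0,1)$. It is *monotone* if every $\theta_i$ is nondecreasing.

This is the class of Grandhi et al. (2026), with thresholds equal to one excluded. The exclusion matters only in parts (ii) and (iii) of Corollary 1(b). The functions $\theta_i$ may depend arbitrarily on $i$ and $m$. Asymptotic statements concern sequences of procedures, one for each horizon $m$.

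### 2.3 Offline benchmarks and power criterion

A *curve* is a continuous, strictly increasing function $\tau$ on $[0,1]$ with $\tau(0)=0$ and $\tau(u)<u$ for $u>0$. We set $\tau(u)=\tau(1)$ for $u>1$. The associated benchmark is the step-up procedure with critical values $\tau(k/m)$. The choice $\tau(u)=qu$ gives the procedure $\mathrm{BH}(q)$ of Benjamini and Hochberg (1995).

Power is evaluated for independent $p$-values with a common distribution function $G$. We call $G$ a *model* if it is continuous and strictly increasing on $[0,1)$, and $G(t)/t\to\infty$ as $t\downarrow0$. Atoms at $0$ and $1$ are allowed. Define

$$f=G\circ\tau,\qquad u^*=\max\{u\in[0,1]:f(u)\ge u\},\qquad t^*=\tau(u^*).$$

Then $f(u^*)=u^*<1$. Relative to $\tau$, a model with $u^*>0$ is

- *regular* if $f(u)>u$ at points $u<u^*$ arbitrarily close to $u^*$;
- *single-crossing* if $f(u)>u$ for all $u\in(0,u^*)$.

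Under a regular model, the Glivenko–Cantelli theorem shows that the benchmark's rejection fraction tends to $u^*$ and its threshold tends to $t^*$.

The Gaussian mixtures

$$G(t)=(1-\gamma)t+\gamma\,\Phi\{\Phi^{-1}(t)+\mu\},\qquad 0<\gamma<1,\quad \mu>0,$$

are strictly concave models, so they are single-crossing for $\mathrm{BH}(q)$. Every $u^*\in(0,1)$ arises from some pair $(\gamma,\mu)$.

**Definition 2 (Reproduction).** A sequence of procedures *reproduces* $\tau$ under a regular model $G$ if

$$\frac1m\sum_{i=1}^m\big|D_i-\mathbf 1\{P_i\le t^*\}\big|\longrightarrow0\quad\text{in probability}.$$

Our results involve three functionals:

$$B(\tau)=\int_0^1\frac{\tau(u)}{u\{u-\tau(u)\}}\,du,\qquad \widetilde B(\tau)=\int_0^1\frac{\omega(\tau(u))}{u^2}\,du,\qquad F(\tau)=\sup_{0<u<1}\frac{\omega(\tau(u))}{\omega(u)}.$$

Since $u-\tau(u)\le u\{1-\tau(u)\}$, we have $\widetilde B(\tau)\le B(\tau)$.

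### 2.4 Technical connections with online testing

Charging the odds $\omega(T_i)$ to each non-rejection is the accounting of Foster and Stine (2008). The leave-one-out argument in Theorem 1 follows Javanmard and Montanari (2018) and Ramdas et al. (2017, 2018). Under a model, the count process of that theorem is a generalized urn in the sense of Hill, Lane and Sudderth (1980).

Potential functions for count procedures appear in Lynch et al. (2017) and Grandhi et al. (2026). We combine different potentials with an exponential supermartingale, a device used for uniform FDP bounds by Katsevich and Ramdas (2020).

## 3 Monotone Rejection-Count Procedures

We first give an explicit procedure. We then prove a bound for the whole monotone class and show that it is sharp.

### 3.1 A Running-Proportion Procedure under Independence

**Procedure 1 (Running-proportion procedure).** Given a curve $\tau$, test $H_i$ at level

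$$T_i=\tau\!\left(\frac{R_{i-1}+1}{i+1}\right).$$

**Theorem 1 (FDR control and discovery rate).** *Procedure 1 has the following properties.*

*(a) For independent $p$-values with super-uniform nulls, $\mathrm{FDR}(n)\le\widetilde B(\tau)$ for every $n$.*

*(b) Under a model with $f(u)>u$ on $(0,w)$, $\liminf_n R_n/n\ge w$ almost surely.*

*(c) The procedure reproduces $\tau$ under every single-crossing model.*

Appendix B contains the proof.

**Remark 1 (Comparison with LOND).** The curve defined by $\omega(\tau(u))=\alpha u/\log^2(e/u)$ has $\widetilde B(\tau)=\alpha$. In a Gaussian mixture, $G(t)/t$ grows faster than any power of $\log(1/t)$, so $f(u)>u$ near zero. This one rule therefore makes linearly many discoveries in every Gaussian mixture.

LOND with fixed summable allocations $a_i$ does not. Its thresholds are at most $ia_i$, whose averages tend to zero by Kronecker's lemma. Hence $R_n/n\to0$ whenever $G(0)=0$.

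**Remark 2 (Connection with reshaping).** Write $x=\omega(u)$ and $\omega(\tau(u))=\alpha\beta(x)$. The condition $\widetilde B(\tau)\le\alpha$ becomes $\int_0^\infty\beta(x)x^{-2}\,dx\le1$. This is the normalization of the shape functions that Blanchard and Roquain (2008) use under arbitrary dependence.

### 3.2 A Bound for All Monotone Procedures

Let $N_n(t)=\#\{i\le n:T_i\ge t\}$. Consider numbers

$$0=t_0<t_1<\cdots<t_k,\qquad 0<u_1<\cdots<u_k<u_{k+1}=1,\qquad t_j<u_j.$$

Define

$$Q=\frac1{1-t_k}\prod_{j=1}^k\frac{u_j-t_j}{u_j-t_{j-1}}=\exp\left\{-\sum_{j=1}^k\int_{u_j}^{u_{j+1}}\frac{t_j}{u(u-t_j)}\,du\right\}<1. \tag{2}$$

The two expressions agree because $\log\{(u-t)/u\}$ is an antiderivative of $t/\{u(u-t)\}$.

The next result limits the ability of one procedure to sustain, for every $j$, testing at level $t_j$ when only a fraction $u_j$ of those tests reject.

**Theorem 2 (Finite-sample bound).** *Consider a valid monotone rejection-count procedure. Let $d\ge0$, and let $M$ be an integer with $QM\ge1$. Suppose that, for each $j=1,\ldots,k$, there is a sequence of $p$-values along which*

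$$R_m\ge M\qquad\text{and}\qquad R_n\le u_jN_n(t_j)+d\quad\text{for all }n\le m. \tag{3}$$

*Then*

$$1-\alpha\le Q+\frac{d+\sqrt M}{(1-t_k)\lfloor QM\rfloor}.$$

The proof, in Appendix C, places certain signals before a run of true nulls. This stream has thresholds at least as large as those of each sequence in (3) until that sequence's count overtakes it. A random marking argument handles all possible orders of overtaking.

**Theorem 3 (Necessary condition).** *Let $I\subset(0,1)$ be an interval. Suppose that a sequence of valid monotone rejection-count procedures reproduces $\tau$ under a collection of regular models whose values of $u^*$ include every point of $I$. Then*

$$\int_I\frac{\tau(u)}{u\{u-\tau(u)\}}\,du\le A.$$

*In particular, reproduction under all single-crossing models requires $B(\tau)\le A$.*

**Remark 3 (Interpretation).** Let $q(u)=\tau(u)/u$ be the BH level matched at discovery rate $u$. The condition reads $\int_0^1\omega(q(u))\,du/u\le A$. A single error budget must thus be shared among all scales of the discovery rate, although only one rate occurs in any given model.

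For a fixed Gaussian effect size $\mu$, varying $\gamma$ produces every sufficiently small $u^*$. No valid monotone sequence therefore reproduces $\mathrm{BH}(q)$ for all $\gamma$, whatever the values of $q>0$ and $\mu>0$.

### 3.3 Sharpness of the Bound

The next construction begins with a short Bonferroni stage. It then caps the curve until the count is large. For $v\in(0,1]$, put

$$B_v(\tau)=\int_0^v\frac{\tau(u)}{u\{u-\tau(u)\}}\,du+\log\frac{v}{v-\tau(v)}.$$

**Procedure 2 (Staged monotone procedure).** Fix $v\in(0,1]$, $\eta\in(0,1/4)$ and integers $L\ge r_0\ge1$. Let $b=\lceil\sqrt m\rceil$. For $i\le b$, set $T_i=\eta/b$. For $i>b$, write $r=R_{i-1}$ and $x=r/(i-b)$, and set

$$T_i=\begin{cases}0,&r<r_0,\\ \tau(x\wedge v),&r_0\le r<Lb,\\ \tau(x),&r\ge Lb.\end{cases}$$

**Theorem 4 (Sufficient condition).** *Suppose that $B(\tau)<A$ and $B_v(\tau)<A$. There are constants $\eta,r_0,L$, depending only on $(\tau,v,\alpha)$, for which Procedure 2 satisfies (1) under conditional super-uniformity for every $m$. It reproduces $\tau$ under every regular model such that $f(u)>u$ for all $v\le u<u^*$.*

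*If $B(\tau)<A$, then $B_v(\tau)<A$ for all small $v$. Hence $B(\tau)<A$ suffices for reproduction under all single-crossing models.*

Appendix D contains the proof. With $v=1$, the theorem covers all regular models.

**Remark 4 (Near-optimality of Procedure 1).** Any curve permitted by Theorem 3 satisfies $\widetilde B(\tau)\le B(\tau)\le A$. Procedure 1 reproduces it under single-crossing models with FDR at most $A=\alpha+O(\alpha^2)$. For $\alpha=0.05$, this bound is $0.0513$.

## 4 Non-Monotone Rejection-Count Procedures

### 4.1 A Gated Procedure

Suppose that $F(\tau)<\alpha$. Choose an open dense set $E\subset(0,1)$ such that

$$\lambda=\int_E\frac{du}{u(1-u)}\qquad\text{satisfies}\qquad F(\tau)(1+\lambda)<\alpha.$$

A union of sufficiently short intervals around the rationals has this property.

**Procedure 3 (Gated procedure).** Fix $\eta\in(0,1/4)$ and an integer $r_0\ge1$. Let $b=\lceil\sqrt m\rceil$, and set $T_i=\eta/b$ for $i\le b$. For $i=b+n+1$ with $n\ge0$, write $r=R_{i-1}$ and set

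$$T_i=\begin{cases}\tau\!\left(\dfrac r{n+1}\right),&r_0\le r<n\ \text{ and }\ \left[\dfrac r{n+1},\dfrac rn\right]\subset E,\\[8pt] 0,&\text{otherwise}.\end{cases}$$

**Theorem 5 (Power without monotonicity).**

*(a) If $F(\tau)<\alpha$, there are constants $\eta,r_0$ for which Procedure 3 satisfies (1) under conditional super-uniformity for every $m$. It reproduces $\tau$ under every regular model.*

*(b) If any sequence of valid procedures, sequential or not, reproduces $\tau$ under every regular model, then $F(\tau)\le\alpha$.*

Appendix D contains the proof. Part (b) is the Dirac–uniform calculation of Finner et al. (2009), included for completeness. Their optimal curve solves $\omega(\tau(u))=\alpha\,\omega(u)$.

**Remark 5 (Role of the gate).** While the gate is closed, the rejection proportion falls. Because $E$ is dense, the proportion meets an interval just below $u^*$ in which discoveries arrive fast enough to stop the fall. Because $E$ is small, a run of true nulls crosses it at little cost. Monotonicity rules out this design, since a threshold offered at one count must also be offered at every larger count.

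### 4.2 Comparison with the BH Procedure

Since $F(\tau)=q$ for $\tau(u)=qu$, Procedure 3 reproduces $\mathrm{BH}(q)$ under every regular model whenever $q<\alpha$. Monotone procedures behave differently.

**Corollary 1 (Sharp range for BH).** *Let $0<q<\alpha$ and $0<\delta<1$. Consider the models in which $\mathrm{BH}(q)$ has $u^*\ge\delta$.*

*(a) If $\delta^{q/(1-q)}>1-\alpha$, some sequence of valid monotone rejection-count procedures reproduces $\mathrm{BH}(q)$ under all such single-crossing models. If $(1-q)\delta^{q/(1-q)}>1-\alpha$, the same holds for all such regular models.*

*(b) If $\delta^{q/(1-q)}<1-\alpha$, every sequence of valid monotone rejection-count procedures has the following properties.*

- *(i) It fails to reproduce $\mathrm{BH}(q)$ under some such Gaussian mixture.*
- *(ii) Under some such single-crossing model, the missed fraction $m^{-1}\#\{i:P_i\le t^*,\,D_i=0\}$ does not tend to zero in probability.*
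- *(iii) For every $\xi>0$, there is such a regular model with $\liminf_m\mathbb E[R_m]/m\le\xi$.*

Appendix E contains the proof. Part (ii) shows that permitting additional rejections does not move the boundary. Part (iii) shows that, beyond the boundary, no positive fraction of the number of BH discoveries can be guaranteed.

**Remark 6 (Using the arrangement of rejections).** Monotonicity in the past decisions is not costly by itself. Divide the sequence into blocks of length $b=\lceil\sqrt m\rceil$. Test the first block at level $(\alpha-q)/b$, and each later block at $q$ times the rejection fraction of the preceding block.

This LORD-type rule is monotone and valid, and it reproduces $\mathrm{BH}(q)$ under every single-crossing model (Appendix E.2). Among monotone procedures, the arrangement of earlier rejections therefore gives an advantage that no function of position and count can recover.

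### 4.3 Illustration and Summary

**Example 1 (Attainable BH levels).** The boundary in Corollary 1 is $q=A/\{A+\log(1/\delta)\}$. For $\alpha=0.05$, the suprema of the reproducible BH levels below $\alpha$, over single-crossing models, are as follows.

| Smallest discovery rate $\delta$ | $0.1$ | $0.01$ | $0.001$ | $\delta\downarrow0$ |
|---|---|---|---|---|
| Monotone count procedures | $0.0218$ | $0.0110$ | $0.0074$ | $0$ |
| All count procedures | $0.05$ | $0.05$ | $0.05$ | $0.05$ |

Table 1 lists the constructions.

**Table 1.** Constructions, sufficient conditions, and the models under which $\tau$ is reproduced.

| Construction | Monotone | Uses $m$ | Condition | Models |
|---|---|---|---|---|
| Running-proportion | Yes | No | $\widetilde B(\tau)\le\alpha$ | Single-crossing |
| Staged, small $v$ | Yes | Yes | $B(\tau)<A$ | Single-crossing |
| Staged, $v=1$ | Yes | Yes | $B(\tau)-\log\{1-\tau(1)\}<A$ | Regular |
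| Gated | No | Yes | $F(\tau)<\alpha$ | Regular |

## 5 Discussion and Conclusions

The rejection count carries enough information to reproduce offline step-up procedures, but monotone thresholds cannot make full use of it. Monotone count procedures are limited by the integral $B(\tau)$, whereas general count procedures are limited only by the offline constraint on $F(\tau)$.

The error guarantees hold in finite samples, while the power results are asymptotic for a fixed model. Procedures 2 and 3 establish sharpness and may need very large horizons. Procedure 1 is the more natural candidate for applications, although we have not evaluated it numerically.

We have not settled the boundary cases $B(\tau)=A$ and $F(\tau)=\alpha$. For regular models that are not single-crossing, the two sides of Corollary 1 differ by the factor $1-q$. The models used in parts (b)(ii) and (b)(iii) have an atom at one, and those in (b)(iii) are also non-concave on $[0,1)$. The best fraction of BH discoveries that a monotone count procedure can guarantee over concave models remains open.

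## Appendix A. Auxiliary probability bounds

Under a model $G$, Doob's inequality gives, for any sequential procedure,

$$\max_{n\le m}\Big|R_n-\sum_{i\le n}G(T_i)\mathbf 1\{T_i>0\}\Big|=O_p(\sqrt m). \tag{4}$$

Call $w$ an *upper slope* if $\max_{0\le n\le m}(R_n-wn)=o_p(m)$. Call it a *lower slope* if $\max_{0\le n\le m}(wn-R_n)=o_p(m)$. Both properties are preserved under limits in $w$.

**Lemma 1 (A criterion for reproduction).** *Let $G$ be regular. Suppose that, for some $b=o(m)$, $T_i\le\tau\{(R_{i-1}+1)/(i-b)\}$ for all $i>b$. If $R_m\ge u^*m-o_p(m)$, then $\tau$ is reproduced.*

*Proof.* Suppose that $w\in(0,1]$ is an upper slope. For each $\varepsilon>0$, with probability tending to one, $T_i\le\tau(w+\varepsilon)$ for all $i\ge\varepsilon m$. By (4) and continuity, $f(w)$ is an upper slope.

The number $1$ is an upper slope, and its iterates under $f$ decrease to $u^*$. Thus $u^*$ is an upper slope. The same threshold bound with $w=u^*$ shows that only $o_p(m)$ rejections have $P_i>t^*$. Since $\#\{i:P_i\le t^*\}=u^*m+o_p(m)$, the lower bound on $R_m$ completes the proof. ∎

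The next two lemmas concern count procedures with $T_i=\eta/b$ for $i\le b=\lceil\sqrt m\rceil$. The *state* $(n,r)$ means that $R_{b+n}=r$, and its threshold is $T=\theta_{b+n+1}(r)$. For a function $Z$ of the state, write

$$\Delta^+=Z(n+1,r+1)-Z(n,r),\qquad \Delta^-=Z(n+1,r)-Z(n,r).$$

**Lemma 2 (Potential bound).** *Assume conditional super-uniformity. Let $C\ge1$, $0<\eta<1/4$ and $\bar t<1$, and let*

$$\frac{C^2\log(1/\eta)}{\eta^2(1-\bar t)}\le r_0\le r_1\le\infty. \tag{5}$$

*Suppose that $Z(n,r)\ge r$, and that every state with $r_0\le r<r_1$ satisfies*

$$T\le\bar t,\qquad 1\le\Delta^+\le C,\qquad \Delta^-\le-\omega(T)(\Delta^+-\eta). \tag{6}$$

*Then, with probability at least $1-\eta$,*

$$(1-3\eta)R_i\le Z(0,R_b)+C(S_i-S_b)$$

*for all $i\ge b$ such that $r_0\le R_b\le R_i<r_1$.*

*Proof.* Consider a test made from a state with $r_0\le r<r_1$. At a false null, $Z$ increases by at most $CD_i$. At a true null, put $c=\Delta^+-\eta$ and

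$$Y_i=(c-\eta)D_i-c\,\omega(T_i)(1-D_i).$$

The increment of $Z$ is then at most $Y_i+2\eta D_i$. Set $Y_i=0$ at all other tests.

Let $\zeta=\eta(1-\bar t)/C^2$, so that $|\zeta Y_i|\le1$. The variable $Y_i$ is increasing in $D_i$, and $\Pr(D_i=1\mid\mathcal F_{i-1})\le T_i$ at a true null. Using $e^y\le1+y+y^2$ for $|y|\le1$, we obtain at these tests

$$\mathbb E[e^{\zeta Y_i}\mid\mathcal F_{i-1}]\le1-\zeta\eta T_i+\zeta^2C^2\frac{T_i}{1-T_i}\le1.$$

By Ville's inequality, with probability at least $1-\eta$, every partial sum of the $Y_i$ is at most $\zeta^{-1}\log(1/\eta)\le\eta r_0$. Summing the increments of $Z$ on this event gives

$$R_i\le Z(0,R_b)+C(S_i-S_b)+2\eta R_i+\eta r_0.$$

Since $r_0\le R_i$, the assertion follows. ∎

**Lemma 3 (A lower barrier).** *Let $G$ be a model, and let $0<w<w'\le f(w)$. Suppose that $T\ge\tau(w)$ at every state with $r\ge r_0$ and $w(n+1)\le r\le w'n$. Then, with probability tending to one, $R_{b+n}\ge w(n+1)$ for all $0\le n\le m-b$.*

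*Proof.* Put $\rho_n=R_{b+n}$, $X_n=\#\{1\le l\le n:P_{b+l}\le\tau(w)\}$ and $\varepsilon=(w'-w)/4$. Fix an integer $n_0\ge\max\{r_0,1/\varepsilon\}$, and consider the event

$$\rho_0\ge n_0+1,\qquad |X_n-f(w)n|\le\varepsilon n\quad\text{for all }n\ge n_0.$$

The count $\rho_0$ is binomial with mean $bG(\eta/b)\to\infty$. Together with the strong law, this shows that the event has probability arbitrarily close to one when $n_0$, and then $m$, are large.

On this event, suppose that $n_2$ is the first index with $\rho_{n_2}<w(n_2+1)$. Let $n_1$ be the last earlier index with $\rho_{n_1}>w'n_1$. It exists because $0$ qualifies. Whether or not $n_1+1=n_2$, we have $\rho_0\le\rho_{n_1+1}\le n_1+2$. Hence $n_1+1\ge n_0$.

Every state with $n_1<n<n_2$ has $T\ge\tau(w)$. Therefore

$$\rho_{n_2}\ge\rho_{n_1}+X_{n_2}-X_{n_1+1}\ge w'(n_2-1)-2\varepsilon n_2\ge w(n_2+1),$$

which is a contradiction. ∎

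## Appendix B. Proof for the running-proportion procedure

*Proof of Theorem 1.* **(a)** Fix $n$ and a true null $i\le n$. Let $R_n^{(i)}$ be the count obtained when $P_i$ is replaced by zero. The pair $(T_i,R_n^{(i)})$ is independent of $P_i$.

If $D_i=1$, then $R_n^{(i)}=R_n$. If $D_i=0$, then $R_n^{(i)}\ge R_n+1$, because $T_i>0$ and monotonicity preserves every later rejection. Thus

$$\mathbb E\frac{D_i}{R_n\vee1}\le\mathbb E\frac{T_i}{R_n^{(i)}}\le\mathbb E\frac{\omega(T_i)(1-D_i)}{R_n^{(i)}}\le\mathbb E\frac{\omega(T_i)(1-D_i)}{R_n+1}.$$

Put $\rho=R_n+1$. If the $a$th non-rejection occurs at $i\le n$, then $i=R_{i-1}+a$, so $T_i\le\tau\{\rho/(\rho+a)\}$. Hence

$$\sum_{i\le n}\omega(T_i)(1-D_i)\le\int_0^\infty\omega\!\left(\tau\Big(\frac{\rho}{\rho+x}\Big)\right)dx=\rho\,\widetilde B(\tau).$$

Summing over the true nulls proves (a).

**(b)** Let $U_n=(R_n+1)/(n+2)$. Then $\Pr(D_{n+1}=1\mid\mathcal F_n)=f(U_n)$ and $U_{n+1}-U_n=(D_{n+1}-U_n)/(n+3)$. For $g(u)=(w-u)_+^2$,

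$$\mathbb E[g(U_{n+1})\mid\mathcal F_n]\le g(U_n)-\frac{2(w-U_n)_+\{f(U_n)-U_n\}}{n+3}+\frac1{(n+3)^2}.$$

The subtracted terms are nonnegative. Supermartingale convergence shows that, almost surely, they are summable and $g(U_n)$ converges. Consequently, either $\liminf_nU_n\ge w$, or $U_n$ converges to a point of $[0,w)$. In the second case, summability forces the limit to be zero.

It remains to exclude $U_n\to0$. Since $f(1/(n+2))\ge1/(n+2)$ for large $n$, some rejection occurs almost surely. When $R_n\ge1$ and $U_n<w$,

$$\mathbb E\left[\frac{n+2}{R_{n+1}}\,\Big|\,\mathcal F_n\right]=(n+2)\left\{\frac1{R_n}-\frac{f(U_n)}{R_n(R_n+1)}\right\}\le\frac{n+1}{R_n}.$$

Start $(n+1)/R_n$ at a fixed time $n_0$, on the event $R_{n_0}\ge1$, and stop it when $U_n\ge w$. This nonnegative supermartingale has a finite limit almost surely. On $\{U_n\to0\}$, there would be an $n_0$ for which it never stops and diverges. That event therefore has probability zero.

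**(c)** Apply (b) with $w=u^*$, and then Lemma 1 with $b=0$. ∎

## Appendix C. Proofs of the bounds for monotone procedures

### C.1 A marking inequality

In the notation of (2), put

$$\pi_j=\frac{t_j-t_{j-1}}{u_j-t_{j-1}}\in(0,1),\qquad \Pi=\prod_{j=1}^k(1-\pi_j)=(1-t_k)Q.$$

**Lemma 4.** *Fix a realized history $(T_i,D_i)_{i\le m}$. Suppose that $\sigma_1,\ldots,\sigma_k\in\{1,\ldots,m\}$ satisfy $R_{\sigma_j}\le u_jN_{\sigma_j}(t_j)+d$. Then*

$$\Pi R_m+d\ge\sum_{i=1}^mw_i\{D_i-(T_i\wedge t_k)\},\qquad w_i=\prod_{j:\,\sigma_j<i}(1-\pi_j).$$

*Proof.* Mark each $j$ independently with probability $\pi_j$. Expectations in this proof refer only to the marks, and an empty maximum is zero. Since $\pi_hu_h+(1-\pi_h)t_{h-1}=t_h$, induction gives

$$\mathbb E\max\{u_j:j\le h,\ j\text{ marked}\}=t_h,\qquad h=0,\ldots,k. \tag{7}$$

Let $J$ be the marked index with the smallest $\sigma_j$, breaking ties by index, and put $\sigma=\sigma_J$. If nothing is marked, put $J=0$, $u_0=0$ and $\sigma=m$. Define

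$$X=\sum_{i\le\sigma}\big(D_i-u_J\mathbf 1\{t_J\le T_i\}\big).$$

Then $X=R_m$ if nothing is marked, and $X\le d$ otherwise. Thus $\mathbb EX\le\Pi R_m+d$.

The event $\{\sigma\ge i\}$ states that no index with $\sigma_j<i$ is marked, so it has probability $w_i$. On this event,

$$u_J\mathbf 1\{t_J\le T_i\}\le\max\{u_j:j\text{ marked},\ \sigma_j\ge i,\ t_j\le T_i\}.$$

The maximum involves only the remaining marks, so it is independent of the event. By (7), its mean is at most $T_i\wedge t_k$. Summing over $i$ gives $\mathbb EX\ge\sum_iw_i\{D_i-(T_i\wedge t_k)\}$. ∎

### C.2 Proof of Theorem 2

Let $R_n^j$ and $T_n^j$ be the deterministic counts and thresholds along the $j$th sequence in (3). Put $s=\lfloor QM\rfloor$.

By monotonicity and induction, the all-zero sequence has at least as many rejections as any other sequence at every position. It therefore makes its $s$th rejection at some position $i_0\le m$.

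Take $H_1,\ldots,H_{i_0}$ to be false, with $p$-values equal to zero. Take the remaining hypotheses to be true, with independent uniform $p$-values. Quantities without superscripts now refer to this configuration. Since $S_m=s$, validity gives

$$1-\alpha\le\mathbb E[s/R_m]. \tag{8}$$

Define the stopping times $\sigma_j=\inf\{n:R_n^j>R_n\}$, with $\inf\emptyset=\infty$. They all exceed $i_0$, and the weights $w_i$ of Lemma 4 are predictable. Let

$$W=\sum_{i=i_0+1}^m\mathbf 1\{R_{i-1}<M\}\,w_i(D_i-T_i).$$

The summands are martingale differences, so

$$\mathbb EW^2\le\mathbb E\sum_{i>i_0}\mathbf 1\{R_{i-1}<M\}T_i=\mathbb E\sum_{i>i_0}\mathbf 1\{R_{i-1}<M\}D_i\le M.$$

On $\{R_m<M\}$, every $\sigma_j$ is at most $m$. For $i\le\sigma_j$ we have $R_{i-1}\ge R_{i-1}^j$, and hence $T_i\ge T_i^j$. By (3),

$$R_{\sigma_j}<R^j_{\sigma_j}\le u_jN_{\sigma_j}(t_j)+d.$$

Lemma 4 therefore applies. For $i\le i_0$, we have $w_i=1$ and $D_i=\mathbf 1\{T_i>0\}$, so these positions contribute at least $s(1-t_k)$. The later positions contribute at least $W$. Thus

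$$(1-t_k)QR_m+d\ge s(1-t_k)+W.$$

Since $R_m\ge s$, it follows that

$$\frac{s}{R_m}\le Q+\frac{d+|W|}{(1-t_k)s}.$$

This inequality also holds on $\{R_m\ge M\}$, where $s/R_m\le Q$. Taking expectations and using (8) proves the theorem. ∎

### C.3 Proof of Theorem 3

Under a model, $P_i$ is independent of $T_i$. For $t<t^*$, the event $\{T_i<t<P_i\le t^*\}$ implies $D_i=0$. Hence

$$\{G(t^*)-G(t)\}\,\mathbb E[m-N_m(t)]\le\mathbb E\,\#\{i:P_i\le t^*,\ D_i=0\}. \tag{9}$$

Choose $u_1<\cdots<u_k$ in $I$ and increasing positive numbers $t_j<\tau(u_j)$. Consider a model in the collection with $u^*=u_j$. Reproduction gives $\max_{n\le m}|R_n-u_jn|=o_p(m)$. By (9), it also gives $m-N_m(t_j)=o_p(m)$.

For every $\varepsilon>0$ and all large $m$, there are therefore sequences satisfying (3) with $M=\lfloor u_1m/2\rfloor$ and $d=\varepsilon m$. Apply Theorem 2, and let $m\to\infty$ and then $\varepsilon\downarrow0$. This gives $-\log Q\le A$.

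Now let $t_j\uparrow\tau(u_j)$ in (2), and refine the grid on a compact subinterval of $I$. The integral over that subinterval is at most $A$. Monotone convergence gives the assertion for $I$.

Finally, every $u\in(0,1)$ is the value of $u^*$ for a single-crossing model. Take $G(t)=\{u+\tau^{-1}(t)\}/2$ on $[0,\tau(1)]$ and extend it linearly to $G(1)=1$. ∎

## Appendix D. Proofs for the staged and gated procedures

In both procedures, the first $b$ tests produce no false rejection with probability at least $1-\eta$. On that event, $S_b=R_b$ and the FDP is zero through position $b$. If also $R_b<r_0$, no later rejection occurs. It therefore suffices to bound the FDP after position $b$ when $S_b=R_b\ge r_0$. We take $\bar t=\tau(1)$.

### D.1 Proof of Theorem 4

**The potential.** Let $\phi$ be either $\tau(\cdot\wedge v)$ or $\tau$. For $x>0$, define

$$\Gamma(x)=\int_0^x\frac{\phi(u)}{u\{u-\phi(u)\}}\,du,\qquad \kappa(x)=e^{\Gamma(x)}\frac{x\{1-\phi(x)\}}{x-\phi(x)}.$$

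For $x\le1$, monotonicity of $\phi$ gives

$$\Gamma(1)-\Gamma(x)\ge\int_x^1\frac{\phi(x)}{u\{u-\phi(x)\}}\,du=\log\frac{x\{1-\phi(x)\}}{x-\phi(x)}\ge0.$$

For $x\ge1$, $\phi$ is constant, and integration gives $\kappa(x)=e^{\Gamma(1)}$. Hence $1\le\kappa\le e^{B(\tau)}$.

Also, $\phi(x)/(2x)\le\Gamma(2x)\to0$ as $x\downarrow0$. Thus $\kappa(0+)=1$, and $\kappa$ is uniformly continuous. The same limit shows that $B_v(\tau)\to0$ as $v\downarrow0$.

Put $Z(n,r)=r\,e^{\Gamma(r/n)}$ for $r\ge1$, reading $r/0=\infty$. With $x=r/n$,

$$(\partial_n+\partial_r)Z=\kappa(x),\qquad \partial_nZ=-\omega(\phi(x))\,\kappa(x).$$

So $\Delta^+$ is the average of $\kappa$ on the segment from $(n,r)$ to $(n+1,r+1)$. Likewise, $-\Delta^-$ is the average of $\omega(\phi)\kappa$ on the segment from $(n,r)$ to $(n+1,r)$.

If $r\ge n+1$, all ratios on both segments are at least one, where $\kappa$ is constant. If $r\le n$, they lie in $[r/(n+1),(r+1)/(n+1)]$, an interval of length at most $1/r$. For sufficiently large $r_0$ and all $r\ge r_0$, we therefore have $\kappa\ge\Delta^+-\eta$ on the second segment. On that segment, also $\phi\ge\phi\{r/(n+1)\}$. Thus (6) holds whenever $T\le\phi\{r/(n+1)\}$ and $C\ge e^{B(\tau)}$.

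**Error control.** Set

$$C=\exp\max\{B(\tau),B_v(\tau)\},\qquad \eta=\frac{\alpha-1+1/C}{7}>0.$$

Choose $r_0$ to satisfy (5) and the preceding requirement for both choices of $\phi$. Choose an integer $L\ge\max\{r_0,\ C/(\eta(1-\bar t))\}$. We apply Lemma 2 twice.

First, take $\phi=\tau(\cdot\wedge v)$ and $r_1=Lb$. Here $\Gamma(\infty)=B_v(\tau)$, so $Z(0,R_b)\le CR_b=CS_b$. We obtain $(1-3\eta)R_i\le CS_i$ whenever $R_i<Lb$.

Second, take $\phi=\tau$ and $r_1=\infty$. Here $Z(0,R_b)\le Cb/(1-\bar t)\le\eta Lb$. We obtain $(1-4\eta)R_i\le CS_i$ whenever $R_i\ge Lb$.

Outside events of total probability at most $3\eta$, every FDP is therefore at most $1-1/C+4\eta$. The expectation in (1) is at most $1-1/C+7\eta=\alpha$.

**Reproduction.** Suppose first that $u^*\le v$. Choose $w<u^*$ arbitrarily close to $u^*$ with $f(w)>w$. Lemma 3, with $w'=f(w)$, gives $R_m\ge wm-o_p(m)$.

Suppose instead that $u^*>v$. Lemma 3 applies with $w=v$, so $v$ is a lower slope. With probability tending to one, the count also reaches $Lb$ within $O(b)=o(m)$ tests, after which the cap is inactive.

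If $w\ge v$ is a lower slope and $0<\varepsilon<w$, then $T_i\ge\tau(w-\varepsilon)$ for all $i\ge\varepsilon m$, with probability tending to one. By (4), $f(w)$ is a lower slope. The iterates of $v$ under $f$ increase to $u^*$.

In both cases $R_m\ge u^*m-o_p(m)$, and Lemma 1 applies. ∎

### D.2 Proof of Theorem 5

**Error control.** Put $q=F(\tau)$, $C=\{1-q(1+\lambda)\}^{-1}$ and $\eta=\{\alpha-q(1+\lambda)\}/5$. Choose $r_0$ to satisfy (5). Define

$$\Lambda(x)=\int_{E\cap(0,x)}\frac{du}{u(1-u)},\qquad Z(n,r)=r\{1+Cq\,\Lambda(r/n)\}.$$

Then $Z(n,r)\ge r$ and $Z(0,r)=r(1+Cq\lambda)\le Cr$.

If $r\ge n$, a rejection leaves $\Lambda$ unchanged. If $r<n$, it increases $\log\omega(r/n)$ by $\log(1+1/r)$. Since $d\log\omega(u)=du/\{u(1-u)\}$, the increase in $\Lambda$ lies in $[0,1/r]$. Hence

$$1\le\Delta^+\le1+Cq(\lambda+1)=C.$$

We always have $\Delta^-\le0$, which suffices when $T=0$. When the gate is open, the whole interval $[r/(n+1),r/n]$ lies in $E$. Then

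$$-\Delta^-=Cqr\log\frac{n+1-r}{n-r}\ge Cq\,\omega\Big(\frac r{n+1}\Big)\ge C\,\omega(T).$$

Thus (6) holds with $r_1=\infty$. By Lemma 2, every FDP is at most $1-1/C+3\eta$ outside events of total probability at most $2\eta$. The expectation in (1) is at most $q(1+\lambda)+5\eta=\alpha$.

**Reproduction.** The open set $\{u\in(0,u^*):f(u)>u\}$ accumulates at $u^*$. Since $E$ is dense, this set contains points $w\in E$ arbitrarily close to $u^*$. Since $E$ is open, we can choose $w'\in(w,f(w)]$ with $[w,w']\subset E$.

The gate is open at every state described in Lemma 3. Therefore $R_m\ge wm-o_p(m)$. Letting $w\uparrow u^*$ and applying Lemma 1 completes the proof of (a).

**Necessity.** Put $h(u)=\{u-\tau(u)\}/\{1-\tau(u)\}$. Fix $u_0\in(0,1)$ and $\gamma\in(h(u_0),1)$. Let each hypothesis be false independently with probability $\gamma$, in which case its $p$-value is zero. Let the null $p$-values be independent uniforms. Then

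$$G(t)=\gamma+(1-\gamma)t,\qquad f(u)-u=\{1-\tau(u)\}\{\gamma-h(u)\},$$

so $u^*>u_0$. This model is regular unless $\gamma$ is a local minimum value of $h$, and there are at most countably many such values.

For any other $\gamma$, reproduction implies $\mathrm{FDP}(m)\to1-\gamma/u^*$ in probability. Validity, applied conditionally on the set of true nulls, gives $\alpha\ge1-\gamma/u_0$. Letting $\gamma\downarrow h(u_0)$ yields

$$\alpha\ge1-\frac{h(u_0)}{u_0}=\frac{\omega(\tau(u_0))}{\omega(u_0)}.\qquad∎$$

## Appendix E. Proofs of the comparisons with BH

### E.1 Proof of Corollary 1

**(a)** For $0<\delta'<\delta$ and $p>1$, let $\tau(u)=qu$ on $[\delta',1]$ and $\tau(u)=q\delta'(u/\delta')^p$ on $[0,\delta']$. The contribution $\varepsilon_p$ of $[0,\delta']$ to $B(\tau)$ is at most $\omega(q)/(p-1)$. We have

$$B(\tau)=\varepsilon_p+\omega(q)\log\frac1{\delta'},\qquad B_{\delta'}(\tau)=\varepsilon_p-\log(1-q),\qquad B_1(\tau)=B(\tau)-\log(1-q).$$

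For the models considered, this curve gives the same $u^*$ and $t^*$ as $\mathrm{BH}(q)$, and the same $f$ on $[\delta',1]$. Take $\delta'$ close to $\delta$ and $p$ large. Theorem 4 with $v=\delta'$ gives the first assertion, since $q<\alpha$. With $v=1$, it gives the second.

**(b)** The hypothesis states that $\omega(q)\log(1/\delta)>A$. Part (i) follows from Theorem 3 with $I=[\delta,1)$.

For the other parts, use (2) to choose $\delta\le u_1<\cdots<u_k<1$ and increasing positive $t_j<qu_j$ such that $Q<1-\alpha$. For small $\varepsilon>0$, we construct models $G_j$ satisfying

$$G_j(t)=u_j+\varepsilon(t-qu_j),\qquad qu_j\le t<1,$$

with the remaining mass at one. Each has $u^*=u_j$. Since thresholds are below one, $G_j(T_i)\le u_j+\varepsilon$.

For (ii), let $G_j$ be linear on $[0,qu_j]$, with $G_j(0)=u_j/2$. This model is single-crossing. Suppose that the missed fraction tends to zero under every $G_j$. Then $R_m\ge u_jm-o_p(m)$. By (4) and (9), with probability tending to one,

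$$R_n\le u_jN_n(t_j)+2\varepsilon m\qquad\text{for all }n\le m. \tag{10}$$

Apply Theorem 2 with $M=\lfloor\delta m/2\rfloor$ and $d=2\varepsilon m$. As $m\to\infty$, it gives

$$1-\alpha\le Q+\frac{4\varepsilon}{(1-t_k)Q\delta}.$$

This is false for small $\varepsilon$.

For (iii), extend the linear formula for $G_j$ down to $t_j'=(t_j+qu_j)/2$. Set $G_j(0)=\varepsilon/2$ and $G_j(t_j)=\varepsilon$, and interpolate linearly on $[0,t_j]$ and $[t_j,t_j']$. For small $\varepsilon$, this model is regular. Moreover,

$$G_j(T_i)\le\varepsilon+u_j\mathbf 1\{T_i\ge t_j\},$$

so (4) again gives (10) with probability tending to one.

Suppose that $\liminf_m\mathbb E[R_m]/m>\xi$ under every $G_j$. Then $\Pr(R_m\ge\xi m/2)\ge\xi/2$ for all large $m$. Sequences satisfying (3) therefore exist with $M=\lfloor\xi m/2\rfloor$ and $d=2\varepsilon m$. Theorem 2 gives the preceding contradiction, with $\xi$ in place of $\delta$. ∎

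### E.2 Verification of Remark 6

The thresholds are nondecreasing in the preceding decisions, and

$$\sum_{i\le m}T_i\le\alpha-q+qR_m\le\alpha(R_m\vee1).$$

The leave-one-out argument of Appendix B gives $\mathbb E[D_i/(R_m\vee1)]\le\mathbb E[T_i/(R_m\vee1)]$ for each true null. The rule is therefore valid. This is the criterion of Ramdas et al. (2017).

Let $X_l$ count the rejections in block $l$, and fix $0<w<u^*<w'<1$. Given the past, with $X_l>0$, the count in the next full block is binomial with parameters $b$ and $f(X_l/b)$.

Under a single-crossing model, $f(u)\ge(1+2\varepsilon)u$ on $(0,w]$ for some $\varepsilon>0$. Chernoff's inequality then gives a constant $c>0$ with the following property. If $X_l\ge x$ and $0<x\le wb$, then $X_{l+1}\ge(1+\varepsilon)x$ with conditional probability at least $1-e^{-cx}$.

Since $X_1\to\infty$ in probability, a union bound shows that $X_l\ge wb$ in every full block after the first $O(\log m)$, with probability tending to one. Also, $X_1/b\to G(0)<w'$ in probability, and $f(w')<w'$. A second Chernoff bound therefore gives $X_l\le w'b$ in every block, with probability tending to one.

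Thus all but $o(m)$ thresholds lie in $[qw,qw']$. Letting $w$ and $w'$ tend to $u^*$ proves reproduction. ∎

## References

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *Journal of the Royal Statistical Society, Series B* 57, 289–300.

Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *Annals of Statistics* 29, 1165–1188.

Blanchard, G. and Roquain, E. (2008). Two simple sufficient conditions for FDR control. *Electronic Journal of Statistics* 2, 963–992.

Chen, S. and Arias-Castro, E. (2017). Sequential multiple testing. arXiv:1705.10190.

Farcomeni, A. and Finos, L. (2013). FDR control with pseudo-gatekeeping based on a possibly data driven order of the hypotheses. *Biometrics* 69, 606–613.

Finner, H., Dickhaus, T. and Roters, M. (2009). On the false discovery rate and an asymptotically optimal rejection curve. *Annals of Statistics* 37, 596–618.

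Foster, D. P. and Stine, R. A. (2008). α-investing: a procedure for sequential control of expected false discoveries. *Journal of the Royal Statistical Society, Series B* 70, 429–444.

Grandhi, A., Guo, W., Loh, J. M. and Sarkar, S. (2026). False discovery rate control in ordered sequential testing: rejection-count and fallback procedures. arXiv:2611.20490.

Hao, Q., Zhou, K., Kong, F. and Wei, H. (2026). A regret perspective on online multiple testing. arXiv:2605.13916.

Hill, B. M., Lane, D. and Sudderth, W. (1980). A strong law for some generalized urn processes. *Annals of Probability* 8, 214–226.

Javanmard, A. and Montanari, A. (2015). On online control of false discovery rate. arXiv:1502.06197.

Javanmard, A. and Montanari, A. (2018). Online rules for control of false discovery rate and false discovery exceedance. *Annals of Statistics* 46, 526–554.

Katsevich, E. and Ramdas, A. (2020). Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. *Annals of Statistics* 48, 3465–3487.

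Lynch, G., Guo, W., Sarkar, S. K. and Finner, H. (2017). The control of the false discovery rate in fixed sequence multiple testing. *Electronic Journal of Statistics* 11, 4649–4673.

Ramdas, A., Yang, F., Wainwright, M. J. and Jordan, M. I. (2017). Online control of the false discovery rate with decaying memory. *Advances in Neural Information Processing Systems* 30.

Ramdas, A., Zrnic, T., Wainwright, M. J. and Jordan, M. I. (2018). SAFFRON: an adaptive algorithm for online control of the false discovery rate. *Proceedings of the 35th International Conference on Machine Learning*.
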